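\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Spectral Convergence of Gaussian Graph Laplacians on Manifolds with Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Peoples and Harlim that the eigenvalues of the truncated symmetrized graph Laplacian, built from random points on a manifold with boundary, converge to the Dirichlet eigenvalues. Our error bound is smaller than theirs, and the same argument gives their theorem for closed manifolds. We show that their Neumann statement is false whenever the boundary is nonempty, because the lowest eigenvalue of the untruncated matrix tends to $-\infty$. It becomes true, with a better rate, when the arithmetic mean in the symmetrization is replaced by the geometric mean. The proof extends a vector to the manifold by Gaussian averaging and bounds the gradient of the average by a local variance.
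\end{abstract}

\section{Introduction}

Laplacian eigenmaps \cite{BN}, diffusion maps \cite{CL} and spectral clustering \cite{LBB} all describe a data set through the low eigenpairs of a graph Laplacian. When the data are sampled from a $d$-dimensional submanifold $\M\subset\R^m$, these eigenpairs are meant to approximate those of the Laplace-Beltrami operator $\Delta$. One wants to bound the error in terms of the sample size $n$ and the kernel bandwidth $\epsilon$.

On closed manifolds there are several ways to do so. Burago, Ivanov and Kurylev \cite{BIK} compare Rayleigh quotients through a discretization map and an interpolation map, both built on a partition of $\M$ into cells. For random data the cells are supplied by optimal transport \cite{GGHS,CG}. Cheng and Wu \cite{CW} interpolate with the heat kernel of $\M$, obtain a crude lower bound for the eigenvalues, and refine it by a bootstrap through the eigenvectors. Finer information on the sampling error has been obtained from multiscale Poincar\'e inequalities \cite{GLV} and from perturbation theory \cite{BP}. Divol \cite{Divol} controls the sampling error at fixed bandwidth on much more general spaces.

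A boundary makes the problem harder, since the graph Laplacian is not pointwise consistent near it. For the Neumann problem, Singer and Wu \cite{SW} proved convergence without a rate. Rates are known for the point integral method \cite{TS} and for graphs built from reflected geodesics \cite{Lu}. For the Dirichlet problem one deletes the rows and columns of the points near $\partial\M$, as proposed in \cite{TGDW}. Peoples and Harlim \cite{PH} state rates for both boundary conditions for a symmetrized Gaussian graph Laplacian $\tilde L$. They pass through a chain of intermediate operators, using reproducing kernel theory \cite{RBD} and an asymptotic expansion at the boundary \cite{VBA}. More recently, Bhattacharya \cite{Bh} treated the Dirichlet problem by the method of \cite{BIK}, for deterministic nets and cylindrical boundaries.

In this paper we compare the matrix with $\Delta$ directly. Given $u\in\R^n$ and $z\in\M$, weight the data by a Gaussian of bandwidth $\epsilon/2$ centered at $z$, and let $f(z)$ and $\sigma^2(z)$ be the mean and variance of $u$. The difficult half of the theorem, the lower bound for the eigenvalues, follows from three observations.
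\begin{enumerate}
\item The gradient of $f$ is a covariance, so Cauchy-Schwarz bounds $|\nabla f|^2$ by about $\sigma^2/\epsilon$.
\item A product of two Gaussians is a Gaussian, so the integral of $\sigma^2/\epsilon$ is at most about the graph energy of $u$.
\item Near the boundary these estimates lose a bounded factor. Such a loss moves an eigenvalue by at most a constant times the volume of the layer where it occurs.
\end{enumerate}
By the third point, no expansion at the boundary is needed. We also need no cells, transport maps, heat kernel estimates or spectral theory of integral operators. Apart from calculus and linear algebra, we use only the min-max principle, the smoothness of the eigenfunctions of $\Delta$, and Bernstein's inequality.

The scheme of two maps, and the use of kernel smoothing for one of them, come from \cite{BIK}. The closest precedent for the second observation is the use of the heat semigroup in \cite{CW}. The function $f$ is the Nadaraya-Watson estimator \cite{Na,Wa}, and such averages give coercivity, with an unspecified constant, in the point integral method \cite{SS}. The first observation is an empirical version of the reverse Poincar\'e inequality for Gaussian measures \cite[Section 4.7]{BGL}.

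Informally, our results are as follows. If the points within distance $\epsilon^\gamma$ of the boundary are deleted, where $0<\gamma<1/2$, then with high probability the $i$-th eigenvalue of the truncation of $\tilde L$ differs from the $i$-th Dirichlet eigenvalue by
\[
O\Big(\epsilon^\gamma+\frac{\log n}{n\,\epsilon^{d/2+1}}\Big)
\]
(Theorem~\ref{thm:D}). This implies \cite[Theorem 4.1]{PH}. On a closed manifold the same bound holds for $\tilde L$ with $\epsilon$ in place of $\epsilon^\gamma$, which implies that case of \cite[Theorem 3.1]{PH}. The remaining case of that theorem is false: if $\partial\M\neq\emptyset$, the lowest eigenvalue of $\tilde L$ is below $-c\epsilon^{-1/2}$ (Proposition~\ref{prop:false}). We prove the asserted Neumann rate, and a better one, for the usual normalized graph Laplacian instead (Theorem~\ref{thm:N}).

Section~\ref{sec:est} defines the matrices and contains the geometric and probabilistic estimates. Sections~\ref{sec:N} and~\ref{sec:D} treat the Neumann and Dirichlet problems, and Section~\ref{sec:sum} is a summary. The counterexample is in Appendix~\ref{app:false}, and eigenvectors are treated in Appendix~\ref{app:vec}.

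\section{Continuous and Discrete Estimators}\label{sec:est}

Let $\M\subset\R^m$ be a compact, connected, smooth $d$-dimensional submanifold whose boundary is smooth or empty. Let $V$ be its volume measure and $\mu=V/V(\M)$. The data $x_1,\dots,x_n$, $n\ge2$, are independent with law $\mu$, and $\mu_n$ is their empirical measure. We write $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L^2(\mu)$ and $L^2(\mu_n)$, and $Rg=(g(x_1),\dots,g(x_n))$. Let $b(x)$ be the geodesic distance from $x$ to $\partial\M$, with $b=\infty$ if $\partial\M=\emptyset$. Errors will be measured by
\[
\delta=\sqrt{\frac{\log n}{n\,\epsilon^{d/2}}},\qquad \eta(x)=\epsilon+\delta+e^{-b(x)/\sqrt\epsilon}.
\]
The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $\M$, the index $i$ of the eigenvalue and the exponent $\gamma$, unless stated otherwise. \emph{We assume throughout that $\epsilon,\delta\le c$.} In particular $\eta\le3$.

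\subsection{Laplace-Beltrami Operator and Gaussian Integrals}

Let $\lambda_1\le\lambda_2\le\dots\to\infty$ be the eigenvalues of $\Delta=-\operatorname{div}\nabla$ with the boundary condition under discussion. The eigenfunctions $\phi_1,\phi_2,\dots$ are orthonormal in $L^2(\mu)$ and smooth up to the boundary. Put $\E_i=\operatorname{span}(\phi_1,\dots,\phi_i)$. The form domain $H$ is $H^1_0(\M)$ in the Dirichlet case and $H^1(\M)$ otherwise.

We use two standard consequences of compactness and smoothness. Here $B(x,s)$ is the intersection of $\M$ with a Euclidean ball.
\begin{itemize}
\item[(G1)] Geodesic and Euclidean distances on $\M$ are comparable. For $x\in\M$ and $0<s\le1$ we have $cs^d\le\mu(B(x,s))\le Cs^d$. If $\partial\M\ne\emptyset$, then also $cs\le\mu\{b\le s\}\le Cs$.
\item[(G2)] There is $s_0>0$ such that each $B(x,s_0)$ is a smooth graph over a set $U_x\subset T_x\M$, with derivative bounds uniform in $x\in\M$. The set $U_x$ contains the ball $|v|<c\min(1,b(x))$. If $v$ is the orthogonal projection of $y-x$ onto $T_x\M$, then
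\[
|v|^2\le|y-x|^2\le|v|^2+C|v|^4,\qquad dV(y)=(1+O(|v|^2))\,dv .
\]
\end{itemize}
For $x,y\in\R^m$ define the Gaussian kernel
\[
k_t(x,y)=V(\M)\,(4\pi t)^{-d/2}\exp\big(-|x-y|^2/(4t)\big).
\]

\begin{lemma}\label{lem:gauss}
Let $t\in\{\epsilon/2,\epsilon\}$ and $g\in C^\infty(\M)$. Uniformly in $x,x'\in\M$,
\begin{gather}
c\le\int k_t(x,y)\,d\mu(y)=1+O(\eta(x)),\label{eq:g0}\\
\frac1{2t}\int k_t(x,y)\,(g(y)-g(x))^2\,d\mu(y)=|\nabla g(x)|^2+O(\eta(x)),\label{eq:g2}\\
\int k_{\epsilon/2}(z,x)\,k_{\epsilon/2}(z,x')\,d\mu(z)\le(1+C\epsilon)\,k_\epsilon(x,x').\label{eq:prod}
\end{gather}
The constant in \eqref{eq:g2} depends on $g$.
\end{lemma}

\begin{proof}
The ball $B(x,\sqrt t)$ gives the lower bound in \eqref{eq:g0}. In the two expansions, the complement of $B(x,s_0)$ contributes $O(t)$. On $B(x,s_0)$, (G2) and Taylor's formula give
\begin{align*}
k_t(x,y)\,d\mu(y)&=(4\pi t)^{-d/2}e^{-|v|^2/(4t)}\big(1+O(|v|^2+|v|^4/t)\big)\,dv,\\
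(g(y)-g(x))^2&=(\nabla g(x)\cdot v)^2+q(v)+O(|v|^4),
\end{align*}
where $q$ is a cubic form. The remainders contribute $O(t)$ to \eqref{eq:g0} and \eqref{eq:g2}. Enlarging the domain of integration from $U_x$ to $T_x\M$ adds a Gaussian tail of size $O(e^{-c\min(1,b(x))^2/t})=O(\eta(x))$. On $T_x\M$ the Gaussian has mass $1$ and covariance $2tI$, and $q$ integrates to zero. This proves \eqref{eq:g0} and \eqref{eq:g2}.

For \eqref{eq:prod}, let $a=(x+x')/2$. By the parallelogram law,
\[
k_{\epsilon/2}(z,x)\,k_{\epsilon/2}(z,x')=k_\epsilon(x,x')\,k_{\epsilon/4}(z,a).
\]
Let $z_0$ be a point of $\M$ nearest to $a$, so that $|z-z_0|\le2|z-a|$ for all $z\in\M$. The complement of $B(z_0,s_0)$ therefore contributes $O(\epsilon)$ to $\int k_{\epsilon/4}(z,a)\,d\mu(z)$. In the chart at $z_0$ we have $dV(z)\le e^{C|z-a|^2}dv$ and $|z-a|\ge|v-v_0|$, where $v_0$ is the projection of $a-z_0$. So the ball contributes at most
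\[
(\pi\epsilon)^{-d/2}\int_{\R^d}e^{-(1/\epsilon-C)|v-v_0|^2}\,dv=(1-C\epsilon)^{-d/2}.\qedhere
\]
\end{proof}

\subsection{Graph Laplacians and Discretized Integrals}

Put $\rho_t(z)=\int k_t(z,y)\,d\mu_n(y)$, $W_{jl}=k_\epsilon(x_j,x_l)/n$ and $D=\operatorname{diag}(\rho_\epsilon(x_j))$. The Markov matrix $D^{-1}W$ can be symmetrized by taking the arithmetic or the geometric mean of transposed entries. This gives
\[
\tilde L=\frac1\epsilon\Big(I-\frac{D^{-1}W+WD^{-1}}2\Big),\qquad
L=\frac1\epsilon\big(I-D^{-1/2}WD^{-1/2}\big).
\]
The first is the matrix $\tilde L_{\epsilon,n}$ of \cite{PH}. The second is the normalized graph Laplacian, which is similar to the random walk Laplacian $(I-D^{-1}W)/\epsilon$. The \emph{truncations} $\tilde L^r$ and $L^r$ are the principal submatrices on $\{j:b(x_j)>r\}$. We write $\lambda_i(A)$ for the $i$-th smallest eigenvalue of a symmetric matrix $A$.

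\begin{remark}
The prefactor of $k_\epsilon$ cancels in both matrices. In \cite{PH} the kernel is printed as $\exp(-|x-y|^2/\epsilon)$, but the moment relation $m_0=m_2/2$ used there is that of $\exp(-|x-y|^2/(4\epsilon))$. The printed kernel gives one quarter of our matrix at bandwidth $\epsilon/4$. All results below therefore apply to it as well, with limit $\Delta/4$.
\end{remark}

For $u\in\R^n$ define the energy and the mass
\[
E(u)=\frac1{2\epsilon n^2}\sum_{j,l}k_\epsilon(x_j,x_l)(u_j-u_l)^2,\qquad
N(u)=\frac1n\sum_j\rho_\epsilon(x_j)\,u_j^2 .
\]
With $w=D^{1/2}u$ we have $E(u)=\langle Lw,w\rangle_n$ and $N(u)=\|w\|_n^2$. Hence
\begin{equation}\label{eq:minmax}
\lambda_i(L)=\min_{\dim S=i}\ \max_{u\in S\setminus\{0\}}\frac{E(u)}{N(u)} .
\end{equation}
The same formula gives $\lambda_i(L^r)$ if $S$ ranges over the subspaces of
\[
\mathcal U_r=\{u\in\R^n: u_j=0\text{ whenever }b(x_j)\le r\}.
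\]
The next lemma is the only probabilistic step in the convergence proofs.

\begin{lemma}\label{lem:sample}
Let $\F$ be the span of $\E_i$ and the $m$ coordinate functions, and let $r>0$. With probability at least $1-n^{-2}$, the following hold for all $t\in\{\epsilon/2,\epsilon\}$, all $z\in\M$ and all $g\in\F$ with $\|g\|\le1$:
\begin{gather}
c\le\rho_t(z)=1+O(\eta(z)),\label{eq:s0}\\
\frac1{2t}\int k_t(z,y)\,(g(y)-g(z))^2\,d\mu_n(y)=|\nabla g(z)|^2+O(\eta(z)),\label{eq:s2}\\
\int_{\{b\le\sqrt\epsilon\}}k_t(z,y)\,d\mu_n(y)\ge c\quad\text{if }b(z)\le\sqrt\epsilon/2,\label{eq:sb}\\
\int G\,d\mu_n=\int G\,d\mu+O(\delta)\quad\text{for }G=g^2,\ |\nabla g|^2,\ \eta,\ \one_{\{b\le2r\}}.\label{eq:sG}
\end{gather}
\end{lemma}

\begin{proof}
Let $F(z,y)$ be a deterministic function with $|F|\le C\epsilon^{-d/2}$ and $\int|F(z,y)|\,d\mu(y)\le C$, which is $C\epsilon^{-(d+1)/2}$-Lipschitz in $z$. We claim that for each fixed $\beta$, with probability at least $1-n^{-\beta}$,
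\begin{equation}\label{eq:unif}
\sup_{z\in\M}\Big|\int F(z,y)\,d(\mu_n-\mu)(y)\Big|\le C_\beta\,\delta .
\end{equation}
Bernstein's inequality \cite[Section 2.8]{BLM} says that an average of $n$ independent copies of a variable $Y$ with $|Y|\le B$ deviates from $\mathbb EY$ by more than $s$ with probability at most $2\exp(-ns^2/(2\mathbb EY^2+2Bs))$. For $Y=F(z,x_1)$, both $B$ and $\mathbb EY^2$ are $O(\epsilon^{-d/2})$. With $s=K\delta$ and $K\ge1$, the probability is thus at most $2n^{-cK}$. Take $K$ large and sum over an $n^{-3}$-net of $\M$ with $O(n^{3d})$ points. Since $\delta\le1$, the Lipschitz constant of $F$ is $O(n^2)$, so passing from the net to $\M$ costs $O(1/n)=O(\delta)$. This proves \eqref{eq:unif}.

Apply \eqref{eq:unif} to the integrands in \eqref{eq:s0}--\eqref{eq:sG}. Those that involve $g$ are quadratic in $g$, so by polarization finitely many $g$ suffice, and a large $\beta$ gives the stated probability. It remains to check \eqref{eq:s0}--\eqref{eq:sb} with $\mu$ in place of $\mu_n$. The first two are \eqref{eq:g0} and \eqref{eq:g2}. The third follows from (G1), because $\{b\le\sqrt\epsilon\}$ contains the geodesic ball of radius $\sqrt\epsilon/2$ about $z$.
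\end{proof}

In Sections~\ref{sec:N} and~\ref{sec:D} all lemmas and proofs take place on this event.

\section{Spectral Convergence for Neumann Boundary Conditions}\label{sec:N}

In this section $\lambda_i$ is the $i$-th Neumann eigenvalue, and the boundary may be empty. Put $\tau=\sqrt\epsilon+\delta$ if $\partial\M\neq\emptyset$, and $\tau=\epsilon+\delta$ otherwise. By (G1),
\begin{equation}\label{eq:eta}
\int\eta\,d\mu=\epsilon+\delta+\int_0^\infty e^{-s}\mu\{b\le s\sqrt\epsilon\}\,ds\le C\tau .
\end{equation}

\begin{theorem}[Neumann eigenvalues and closed manifolds]\label{thm:N}
Fix $i$. If $\epsilon,\delta\le c$, then with probability at least $1-n^{-2}$,
\[
|\lambda_i(L)-\lambda_i|\le C\tau .
\]
If $\partial\M=\emptyset$, then on the same event $|\lambda_i(\tilde L)-\lambda_i|\le C(\epsilon+\delta^2/\epsilon)$.
\end{theorem}

The restriction on the boundary in the last sentence cannot be removed, as we prove in Appendix~\ref{app:false}.

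\begin{proposition}\label{prop:false}
If $\partial\M\ne\emptyset$ and $\epsilon,\delta\le c$, then $\lambda_1(\tilde L)\le-c\,\epsilon^{-1/2}$ with probability at least $1-n^{-2}$.
\end{proposition}

\begin{remark}\label{rem:N}
In our notation, the bound stated in \cite[Theorem 3.1]{PH} is $O(\sqrt\epsilon+\delta\epsilon^{-1-d/4})$, which is larger than both bounds in Theorem~\ref{thm:N}. Since $\lambda_1=0$, Proposition~\ref{prop:false} contradicts that statement when $\partial\M\neq\emptyset$. The proof in \cite{PH} applies a consistency estimate for a fixed smooth function to eigenfunctions that vary with $\epsilon$, although the constant in the estimate depends on the function. The proof of the Dirichlet theorem there contains the same step, but its conclusion is correct, as Section~\ref{sec:D} shows.
\end{remark}

For the upper bound on $\lambda_i(L)$ we restrict eigenfunctions to the data.

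\begin{lemma}[Restriction]\label{lem:R}
If $g\in\F$ and $\|g\|=1$, then $N(Rg)=1+O(\tau)$ and $E(Rg)=\|\nabla g\|^2+O(\tau)$.
\end{lemma}

\begin{proof}
Take $t=\epsilon$. Integrate \eqref{eq:s0} against $g^2d\mu_n$ and \eqref{eq:s2} against $d\mu_n$, and use \eqref{eq:sG} and \eqref{eq:eta}.
\end{proof}

For the lower bound we go the other way. Given $u\in\R^n$ and $z\in\M$, define probability weights, and the mean and variance of $u$, by
\begin{equation}\label{eq:f}
p_j(z)=\frac{k_{\epsilon/2}(z,x_j)}{n\,\rho_{\epsilon/2}(z)},\qquad
f=\sum_jp_ju_j,\qquad
\sigma^2=\sum_jp_j(u_j-f)^2 .
\end{equation}
The function $f$ is smooth and depends linearly on $u$.

\begin{lemma}[Interpolation]\label{lem:I}
With $\theta=C\eta$, every $u\in\R^n$ satisfies
\begin{equation}\label{eq:I}
\int\frac{|\nabla f|^2}{1+\theta}\,d\mu\le E(u),\qquad
N(u)\le\int(1+\theta)f^2\,d\mu+C\epsilon E(u).
\end{equation}
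\end{lemma}

\begin{proof}
Since $\eta$ is bounded, \eqref{eq:I} follows from the three estimates
\begin{gather}
\epsilon\,|\nabla f|^2\le(1+C\eta)\,\sigma^2,\label{eq:i1}\\
\int\frac{\sigma^2}{1+C\eta}\,d\mu\le\epsilon E(u),\label{eq:i2}\\
N(u)\le\int(1+C\eta)f^2\,d\mu+C\int\sigma^2\,d\mu.\label{eq:i3}
\end{gather}
Write $\rho=\rho_{\epsilon/2}$. By \eqref{eq:s0}, both $\rho$ and $1/\rho$ are at most $1+C\eta$.

Let $h\in T_z\M$ be a unit vector. The derivative of $\log k_{\epsilon/2}(z,x_j)$ in the direction $h$ is $h\cdot(x_j-z)/\epsilon$, so
\[
\partial_hf(z)=\frac1\epsilon\sum_jp_j\,(u_j-f)\;h\cdot(x_j-z).
\]
By \eqref{eq:s2} for $g(y)=h\cdot y$, we have $\sum_jp_j\,(h\cdot(x_j-z))^2\le(1+C\eta)\epsilon$. Cauchy-Schwarz gives \eqref{eq:i1}.

Next, $\sigma^2=\frac12\sum_{j,l}p_jp_l(u_j-u_l)^2$. So by \eqref{eq:prod},
\[
\int\rho^2\sigma^2\,d\mu=\frac1{2n^2}\sum_{j,l}(u_j-u_l)^2\int k_{\epsilon/2}(z,x_j)\,k_{\epsilon/2}(z,x_l)\,d\mu(z)\le(1+C\epsilon)\,\epsilon E(u),
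\]
which gives \eqref{eq:i2}.

Finally, $\eta\ge c\,\eta(x)$ on $B(x,\sqrt\epsilon)$, and hence $\int k_{\epsilon/2}(z,x)\eta(z)\,d\mu(z)\ge c\,\eta(x)$. Together with \eqref{eq:g0} and \eqref{eq:s0}, this yields
\[
\rho_\epsilon(x)\le\int k_{\epsilon/2}(z,x)\,(1+C\eta(z))\,d\mu(z).
\]
Set $x=x_j$, multiply by $u_j^2/n$ and sum over $j$. We get $N(u)\le\int(1+C\eta)\,\rho\,(f^2+\sigma^2)\,d\mu$, and \eqref{eq:i3} follows.
\end{proof}

The weight $\theta$ is not small near the boundary. The next lemma, which holds for either boundary condition, shows that a small integral is enough.

\begin{lemma}[Removing the weight]\label{lem:W}
Let $\theta:\M\to[0,K]$ be measurable, and let $f\in H$ be orthogonal to $\E_{i-1}$ in $L^2(\mu)$. Then, with $C$ depending also on $K$,
\[
\int\frac{|\nabla f|^2}{1+\theta}\,d\mu\ge\Big(\lambda_i-C\int\theta\,d\mu\Big)\int(1+\theta)f^2\,d\mu .
\]
\end{lemma}

\begin{proof}
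Fix $\ell\ge i$ with $\lambda_{\ell+1}\ge(1+2K)^2\lambda_i$. Write $f=\phi+\psi$ with $\phi\in\E_\ell$ and $\psi\perp\E_\ell$. Then $\|\nabla f\|^2=\|\nabla\phi\|^2+\|\nabla\psi\|^2$, $\|\nabla\phi\|^2\ge\lambda_i\|\phi\|^2$ and $\|\nabla\psi\|^2\ge\lambda_{\ell+1}\|\psi\|^2$. The inequality $|\nabla f|^2\le(1+s)|\nabla\phi|^2+(1+1/s)|\nabla\psi|^2$ with $s=1+2\theta$ gives
\[
\frac{|\nabla f|^2}{1+\theta}=|\nabla f|^2-\frac{\theta}{1+\theta}|\nabla f|^2\ge|\nabla f|^2-2\theta|\nabla\phi|^2-\frac{2K}{1+2K}|\nabla\psi|^2 .
\]
Integrating this and the inequality $\theta f^2\le2\theta\phi^2+2K\psi^2$, we find
\begin{align*}
\int\frac{|\nabla f|^2}{1+\theta}\,d\mu&\ge\lambda_i\big(\|\phi\|^2+(1+2K)\|\psi\|^2\big)-2\int\theta|\nabla\phi|^2\,d\mu,\\
\int(1+\theta)f^2\,d\mu&\le\|\phi\|^2+(1+2K)\|\psi\|^2+2\int\theta\phi^2\,d\mu .
\end{align*}
Subtract $\lambda_i$ times the second line from the first. Since $\E_\ell$ is a finite-dimensional space of smooth functions, $\sup(|\nabla\phi|^2+\lambda_i\phi^2)\le C\|\phi\|^2\le C\int(1+\theta)f^2\,d\mu$, and the lemma follows.
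\end{proof}

The last lemma compares the two symmetrizations away from the boundary.

\begin{lemma}\label{lem:AG}
On any set of indices $j$ with $e^{-b(x_j)/\sqrt\epsilon}\le\epsilon$, the principal submatrix of $L-\tilde L$ has operator norm at most $C(\epsilon+\delta^2/\epsilon)$.
\end{lemma}

\begin{proof}
For these indices $\rho_\epsilon(x_j)=1+O(\epsilon+\delta)$ by \eqref{eq:s0}, so
\[
0\le(L-\tilde L)_{jl}=\frac{W_{jl}}{2\epsilon}\big(\rho_\epsilon(x_j)^{-1/2}-\rho_\epsilon(x_l)^{-1/2}\big)^2\le C\,\frac{(\epsilon+\delta)^2}{\epsilon}\,W_{jl}.
\]
The norm of a symmetric matrix is at most its largest absolute row sum, and $\sum_lW_{jl}=\rho_\epsilon(x_j)\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:N}]
By Lemma~\ref{lem:R}, $R$ is injective on $\E_i$, and the choice $S=R\E_i$ in \eqref{eq:minmax} gives $\lambda_i(L)\le\lambda_i+C\tau$.

Now let $S$ attain the minimum in \eqref{eq:minmax}. The requirement $f\perp\E_{i-1}$ imposes $i-1$ linear conditions on $u$, so some $u\in S$ with $N(u)=1$ meets it. For this vector $E(u)\le\lambda_i(L)\le C$. We may assume $\lambda_i>C\tau$, since otherwise $\lambda_i(L)\ge0$ is the desired lower bound. Then \eqref{eq:I}, Lemma~\ref{lem:W} and \eqref{eq:eta} give
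\[
\lambda_i(L)\ge E(u)\ge(\lambda_i-C\tau)\int(1+\theta)f^2\,d\mu\ge(\lambda_i-C\tau)(1-C\epsilon).
\]
This proves the bound for $L$.

If $\partial\M=\emptyset$, Lemma~\ref{lem:AG} applies to all indices. By the min-max principle, $|\lambda_i(L)-\lambda_i(\tilde L)|$ is at most the norm of $L-\tilde L$. Since $\delta\le\epsilon+\delta^2/\epsilon$, the bound for $\tilde L$ follows.
\end{proof}

Balancing the two terms of $\tau$ gives the rate $(n^{-1}\log n)^{1/(d+2)}$ when there is a boundary. On closed manifolds it gives $(n^{-1}\log n)^{2/(d+4)}$, the eigenvalue rate of \cite{CW}.

\section{Spectral Convergence for Dirichlet Boundary Conditions}\label{sec:D}

In this section $\partial\M\ne\emptyset$, and $\lambda_i$ and $\E_i$ refer to the Dirichlet problem. The four lemmas of Section~\ref{sec:N} remain valid, since their proofs do not use the Neumann condition.

\begin{theorem}[Dirichlet eigenvalues]\label{thm:D}
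Fix $i$ and $0<\gamma<1/2$. If $\sqrt\epsilon\le r\le c$ and $\delta\le c$, then with probability at least $1-n^{-2}$ the truncations have at least $i$ rows and
\begin{equation}\label{eq:DL}
|\lambda_i(L^r)-\lambda_i|\le C(r+\delta).
\end{equation}
If moreover $r\ge\epsilon^\gamma$, then on the same event
\begin{equation}\label{eq:DLt}
|\lambda_i(\tilde L^r)-\lambda_i|\le C\Big(r+\frac{\delta^2}{\epsilon}\Big)=C\Big(r+\frac{\log n}{n\,\epsilon^{d/2+1}}\Big).
\end{equation}
\end{theorem}

We need restrictions that lie in $\mathcal U_r$ and interpolants that lie in $H^1_0(\M)$. They are provided by the cutoffs
\[
\zeta=\min\{1,(b-r)_+/r\},\qquad\chi=\min\{1,2b/\sqrt\epsilon\}.
\]

\begin{lemma}\label{lem:RD}
If $\phi\in\E_i$ and $\|\phi\|=1$, then $R(\zeta\phi)\in\mathcal U_r$ and
\[
N(R(\zeta\phi))=1+O(r+\delta),\qquad E(R(\zeta\phi))=\|\nabla\phi\|^2+O(r+\delta).
\]
\end{lemma}

\begin{proof}
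The function $\zeta\phi$ vanishes on $\{b\le r\}$ and equals $\phi$ outside the layer $\Lambda=\{b\le2r\}$. By \eqref{eq:sG} and (G1), $\mu_n(\Lambda)\le C(r+\delta)$. Since $\phi$ vanishes on $\partial\M$, we have $|\phi|\le Cr$ on $\Lambda$, so $\zeta\phi$ is $C$-Lipschitz, as is $\phi$. Replacing $\phi$ by $\zeta\phi$ therefore changes $N$ by at most $C\mu_n(\Lambda)$. It changes $E$ only through pairs with a point in $\Lambda$, and hence by at most
\[
\frac C\epsilon\int_\Lambda\int k_\epsilon(x,y)\,|x-y|^2\,d\mu_n(y)\,d\mu_n(x)\le C\mu_n(\Lambda).
\]
Here we used \eqref{eq:s2} for the coordinate functions. Now apply Lemma~\ref{lem:R}, noting that $\tau\le r+\delta$.
\end{proof}

\begin{lemma}\label{lem:ID}
Let $u\in\mathcal U_r$ and let $f$ be given by \eqref{eq:f}. Then $\chi f\in H^1_0(\M)$, and \eqref{eq:I} holds with $\chi f$ in place of $f$ and with larger constants.
\end{lemma}

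\begin{proof}
The function $\chi f$ is Lipschitz and vanishes on $\partial\M$. It suffices to check \eqref{eq:i1} and \eqref{eq:i3} for it, and it differs from $f$ only where $b\le\sqrt\epsilon/2$. At such points, \eqref{eq:sb} shows that the indices with $u_j=0$ have total weight at least $c$. Hence
\[
\sigma^2\ge\sum_{j:\,u_j=0}p_jf^2\ge cf^2 .
\]
So \eqref{eq:i3} persists. At the same points $\eta\ge e^{-1/2}$, and almost everywhere
\[
\epsilon|\nabla(\chi f)|^2\le2\epsilon|\nabla f|^2+8f^2\le C\sigma^2\le C\eta\,\sigma^2 .
\]
So \eqref{eq:i1} persists too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
By Lemma~\ref{lem:RD}, $R(\zeta\E_i)$ is an $i$-dimensional subspace of $\mathcal U_r$, and $\lambda_i(L^r)\le\lambda_i+C(r+\delta)$. In a minimizing subspace of $\mathcal U_r$, choose $u$ with $N(u)=1$ and $\chi f\perp\E_{i-1}$. As before, Lemmas~\ref{lem:ID} and~\ref{lem:W} give
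\[
\lambda_i(L^r)\ge E(u)\ge(\lambda_i-C\tau)\int(1+\theta)(\chi f)^2\,d\mu\ge(\lambda_i-C\tau)(1-C\epsilon).
\]
This proves \eqref{eq:DL}. If $r\ge\epsilon^\gamma$, every retained point satisfies $e^{-b(x_j)/\sqrt\epsilon}\le\exp(-\epsilon^{\gamma-1/2})\le\epsilon$, because $\gamma<1/2$ and $\epsilon\le c$. Lemma~\ref{lem:AG} and the inequality $\delta\le\epsilon+\delta^2/\epsilon$ then give \eqref{eq:DLt}.
\end{proof}

\begin{remark}\label{rem:D}
For $r=\epsilon^\gamma$, the matrix $\tilde L^r$ is that of \cite[Theorem 4.1]{PH}. The bound stated there, for $\epsilon\to0$ after $n\to\infty$ and with a larger failure probability, is
\[
O\big(\epsilon^{1/2}+\epsilon^{3\gamma-1}+\delta\epsilon^{-1-d/4}\big).
\]
It follows from \eqref{eq:DLt}, since $\epsilon^\gamma\le\epsilon^{3\gamma-1}$ and $\delta\le1$. Our bound gives convergence for every $\gamma\in(0,1/2)$, where theirs requires $\gamma>1/3$. Balancing the terms in \eqref{eq:DLt} gives the rate $(n^{-1}\log n)^{2\gamma/(d+2+2\gamma)}$. As $\gamma\to1/2$ the exponent tends to $1/(d+3)$, twice the exponent in \cite{PH}.
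\end{remark}

\section{Summary}\label{sec:sum}

One Gaussian average and one min-max argument give eigenvalue convergence for closed manifolds and for both boundary conditions. They prove the Dirichlet theorem and the closed case of \cite{PH} for the same matrices and with smaller errors. For the Neumann problem the arithmetic symmetrization fails, and the geometric one converges.

We have not treated the extension to non-uniform sampling in \cite[Appendix F]{PH}. We also leave open the endpoint $r=\sqrt\epsilon$ for $\tilde L^r$, which is used in the experiments of \cite{PH} but excluded from the theorem there. For $L^r$ this endpoint is covered by \eqref{eq:DL}.

\appendix

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

The constant vector has zero Rayleigh quotient for $\tilde L$ but is far from being an eigenvector, and this forces a negative eigenvalue.

Let $P=D^{-1}W$ and $A=\epsilon\tilde L=I-\frac12(P+P^\top)$. The rows of $P$ sum to $1$, and its $j$-th column sums to $\kappa(x_j)$, where
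\[
\kappa(x)=\int\frac{k_\epsilon(x,y)}{\rho_\epsilon(y)}\,d\mu_n(y).
\]
By \eqref{eq:s0}, $\kappa\le C$, so the norm of $A$ is at most a constant $C_0$. Put $w=A\one=\frac12R(1-\kappa)$ and $u=\one-w/C_0$. Since $\langle A\one,\one\rangle_n=0$,
\[
\langle Au,u\rangle_n=-\frac2{C_0}\|w\|_n^2+\frac1{C_0^2}\langle Aw,w\rangle_n\le-\frac{\|w\|_n^2}{C_0},\qquad\|u\|_n\le2 .
\]
It therefore suffices to show that $\|w\|_n^2\ge c\sqrt\epsilon$.

Define $\bar\rho(y)=\int k_\epsilon(y,z)\,d\mu(z)$ and $\bar\kappa(x)=\int k_\epsilon(x,y)\bar\rho(y)^{-1}d\mu(y)$. Since $\bar\rho\ge c$, two applications of \eqref{eq:unif} give $\kappa=\bar\kappa+O(\delta)$ on $\M$. Dilate $\R^m$ about a point $x\in\partial\M$ by the factor $(2\epsilon)^{-1/2}$. As $\epsilon\to0$, the image of $\M$ converges smoothly on bounded sets to a $d$-dimensional half-space, uniformly in $x$, and the Gaussian tails are uniformly small by (G1). Thus $\bar\rho$ converges to $\Phi(s)$ at height $s$ in the half-space, where $\Phi$ is the standard normal distribution function. Consequently, uniformly in $x\in\partial\M$,
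\[
\bar\kappa(x)\longrightarrow\int_0^\infty\frac{\Phi'(s)}{\Phi(s)}\,ds=\log2<\frac34 .
\]
Differentiating under the integral gives $|\nabla\bar\kappa|\le C/\sqrt\epsilon$. So for small $\epsilon$ and $\delta$ we have $\kappa\le3/4$ on a layer $\Lambda=\{b\le c_1\sqrt\epsilon\}$, with $c_1>0$ fixed. By (G1), and by \eqref{eq:unif} for $F(z,y)=\epsilon^{-1/2}\one_\Lambda(y)$, we have $\mu_n(\Lambda)\ge c\sqrt\epsilon$. Hence $\|w\|_n^2\ge\mu_n(\Lambda)/64\ge c\sqrt\epsilon$. We used \eqref{eq:unif} for three functions, so a large $\beta$ gives the stated probability. \qed

\section{Convergence of Eigenvectors}\label{app:vec}

Eigenvector bounds now follow by linear algebra. The trace inequality used below is a known quantitative form of Ky Fan's principle; see for example \cite{VL}.

\begin{theorem}\label{thm:vec}
Let $A$ be one of $L,\tilde L,L^r,\tilde L^r$, in a case where Theorem~\ref{thm:N} or~\ref{thm:D} gives a bound $|\lambda_i(A)-\lambda_i|\le C\xi$, and suppose that $\xi\le c$. With probability at least $1-n^{-2}$ the following holds. For every eigenvector $u$ of $A$ with eigenvalue $\lambda_i(A)$, extended by zero and scaled so that $\|u\|_n=1$, there is an eigenfunction $\phi$ with eigenvalue $\lambda_i$ and $\|\phi\|=1$ such that
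\[
\|u-R\phi\|_n\le C\sqrt\xi .
\]
\end{theorem}

\begin{proof}
Let $p+1,\dots,q$ be the indices $j$ with $\lambda_j=\lambda_i$. Use Lemma~\ref{lem:sample} with $q+1$ in place of $i$, so that $\alpha_j:=\lambda_j(A)=\lambda_j+O(\xi)$ for all $j\le q+1$. Put $J\phi=D^{1/2}R(\zeta\phi)$, with $\zeta=1$ if there is no truncation. Lemmas~\ref{lem:R}, \ref{lem:AG} and~\ref{lem:RD} and polarization give, for $\phi,\psi\in\E_q$ of norm one,
\begin{equation}\label{eq:J}
\langle J\phi,J\psi\rangle_n=\langle\phi,\psi\rangle+O(\xi),\qquad
\langle AJ\phi,J\psi\rangle_n=\langle\nabla\phi,\nabla\psi\rangle+O(\xi).
\end{equation}
Moreover $\|J\phi-R\phi\|_n^2\le C\int(\eta+\one_{\{\zeta<1\}})\,d\mu_n=O(\xi)$.

Take an orthonormal eigenbasis $u^1,u^2,\dots$ of $A$ with eigenvalues $\alpha_1,\alpha_2,\dots$ and $u^i=u$. For $s\in\{p,q\}$, let $Q_s$ be the orthogonal projection onto $J\E_s$. By \eqref{eq:J}, it has rank $s$ and $\operatorname{tr}(AQ_s)=\sum_{j\le s}\lambda_j+O(\xi)$. The numbers $a_j=\|Q_su^j\|_n^2$ lie in $[0,1]$ and sum to $s$, so $\sum_{j>s}a_j=\sum_{j\le s}(1-a_j)=:a$. If $s\ge1$, then
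\[
(\alpha_{s+1}-\alpha_s)\,a\le\sum_{j>s}\alpha_ja_j-\sum_{j\le s}\alpha_j(1-a_j)=\operatorname{tr}(AQ_s)-\sum_{j\le s}\alpha_j=O(\xi).
\]
Since $\alpha_{s+1}-\alpha_s\ge c$, we get $a=O(\xi)$, and this is trivial for $s=0$. Hence $\|Q_pu\|_n$ and $\|u-Q_qu\|_n$ are $O(\sqrt\xi)$.

Write $Q_qu=J(\psi+\phi)$, with $\psi\in\E_p$ and $\phi$ in the eigenspace of $\lambda_i$. By \eqref{eq:J}, both have bounded norm, and
\[
\|\psi\|^2=\langle Q_qu,J\psi\rangle_n+O(\xi)\|\psi\|=\langle Q_pu,J\psi\rangle_n+O(\xi)\|\psi\|=O(\sqrt\xi)\|\psi\|.
\]
Thus $\|u-J\phi\|_n=O(\sqrt\xi)$ and $\|\phi\|=1+O(\sqrt\xi)$. Normalize $\phi$ and replace $J\phi$ by $R\phi$.
\end{proof}

\begin{remark}
In the cases of Theorem~\ref{thm:N} we have $\sqrt\xi\le C(\epsilon^{1/4}+\delta/\sqrt\epsilon)$. This gives the rate of \cite[Theorem 3.2]{PH}, for $\tilde L$ on closed manifolds and for $L$ in general. In the Dirichlet case, the bandwidth of Remark~\ref{rem:D} gives a power of $n^{-1}\log n$ whose exponent tends to $1/(2d+6)$ as $\gamma\to1/2$. This is the eigenvector rate announced in \cite{PH}.
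\end{remark}

\begin{remark}
We do not recover the bias $O(\epsilon)$ stated for Dirichlet eigenvectors in \cite[Theorem E.1]{PH}, and it does not hold. Take $\M=[0,1]$, $\phi=\sqrt2\sin\pi x$ and $r=\epsilon^\gamma$, with $\epsilon$ small and then $n$ large, and let $v$ be the restriction of $\phi$ to the retained points. If $r<x_j<r+\sqrt\epsilon$, the retained entries in row $j$ of $I-\epsilon\tilde L$ sum to at most $\Phi(1/\sqrt2)+o(1)<4/5$. So $(\epsilon\tilde L^rv)_j\ge\phi(x_j)/5-C\sqrt\epsilon\ge cr$, and $\|\epsilon\tilde L^rv\|_n\ge cr\epsilon^{1/4}$. The first normalized eigenvector $u$ has $\|\epsilon\tilde L^ru\|_n=O(\epsilon)$, and $\epsilon\tilde L^r$ has bounded norm. Hence $\|u\pm v\|_n\ge c\,\epsilon^{\gamma+1/4}$, which is much larger than $\epsilon$.
\end{remark}

\end{document}
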